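# Conditional time lower bounds for accurate subgraph counts with privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise calibrated to smooth sensitivity gives accurate subgraph counts under edge differential privacy, but the calibration is slow. Nguyen, Halappanavar, Srinivasan and Vullikanti (NeurIPS 2023) made it quasilinear for triangles in graphs with a transitivity property. We ask how far such speedups can go. We prove lower bounds for every $(\epsilon,\delta)$-private mechanism, with constant $\epsilon$ and $\delta\le 1/n$, whose expected error is $o(\log n)$ times the smooth sensitivity. They hold even if the mechanism is given the exact count.

Under the Orthogonal Vectors (OV) conjecture, such a mechanism for triangles needs $m^{4/3-o(1)}$ time. With the count given, we match this bound and find the optimal exponent as a function of the transitivity parameters. For each $k\ge4$, we also give a pattern that can be counted exactly in quasilinear time on 3-degenerate graphs, but for which such mechanisms need $n^{k-o(1)}$ time under the $k$-OV conjecture. Finally, approximating the higher-order local sensitivity of path counts within $1+1/\mathrm{polylog}(n)$ is W[1]-hard on 2-degenerate graphs.

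## 1 Introduction

Counting the copies of a small pattern is a basic query on network data, and a difficult one to answer with differential privacy (DP). One edge can lie in a very large number of copies, so noise scaled to the worst case often overwhelms the answer. Smooth sensitivity [19] and higher-order local sensitivity [17, 18] scale the noise to the input graph instead. Their drawback is the time needed to find the right scale.

Nguyen et al. [18] showed that an approximation to this scale suffices. For triangles, they obtain one in time $\tilde O(n+m\max\{1/C,\Lambda\}^2)$ on $(C,\Lambda)$-transitive graphs (Definition 2). For paths, they approximate the higher-order sensitivities when degeneracy and treewidth are both bounded. They point out that no hardness results were known for smooth sensitivity. They also note that, for most patterns, no accurate private algorithm was known to run about as fast as non-private counting.

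Hardness of a sensitivity measure would not settle these questions, because a mechanism might reach the same accuracy without computing that measure. Our main lower bounds therefore assume only privacy and an error guarantee (Definition 1). Our contributions are:

- Under the OV conjecture, every accurate private mechanism for triangles needs $m^{4/3-o(1)}$ time, even when it is given the count (Theorem 1). So the quasilinear bound of [18] cannot be extended to all graphs. On $(C,\Lambda)$-transitive graphs, the dependence on $K=\max\{1/C,\Lambda\}$ improves from $K^2$ to $\min\{K,m^{1/3}\}$ (Theorem 2). Under the conjecture, this exponent is optimal (Corollary 1).

- Privacy can turn a quasilinear counting problem into one of arbitrarily large polynomial complexity (Theorem 3). For 5-cycles in 2-degenerate graphs, accurate private mechanisms need $n^{4/3-o(1)}$ time under the OV conjecture. For a pattern $H_k$ with $3k+1$ vertices in 3-degenerate graphs, they need $n^{k-o(1)}$ time under the $k$-OV conjecture. The exponents remain unbounded if we assume only that the exponent of clique detection is unbounded.

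- The treewidth assumption in the path algorithm of [18] cannot be dropped unless FPT = W[1] (Theorem 4). This result concerns the sensitivity itself, rather than all mechanisms.

Proofs omitted from the main text are in the appendices.

## 2 Related Work

| Problem | Earlier private bound | This paper |
|---|---|---|
| Triangles, all graphs | $O(\min\{md_{\max},M(n)\})$ [17] | $\tilde O(m^{4/3})$ |
| Triangles, $(C,\Lambda)$-transitive graphs | $\tilde O(mK^2)$ [18] | $\tilde O(m\min\{K,m^{1/3}\})$ |

Table 1: Time to release a given triangle count with smooth-sensitivity accuracy, omitting additive terms in $n$. Here $M(n)$ is the matrix multiplication time. Both new exponents are optimal under the OV conjecture.

Nissim et al. [19] introduced smooth sensitivity and computed it for triangles. Karwa et al. [17] and Zhang et al. [22] treated further patterns, and proved NP-hardness for local sensitivity at a prescribed distance. Blocki et al. [7] showed that privacy and sublinear time can be incompatible, for a problem about marginals. We know of no published superlinear lower bound for arbitrary private triangle counting mechanisms that are given the count.

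The local sensitivity of the triangle count is the maximum codegree, which [18] estimates by diamond sampling [4]. Deciding whether it is at least 2 is 4-cycle detection. That problem takes $O(m^{4/3})$ time [3] and has a weaker conditional superlinear lower bound [1]. A gap of 1 versus 2 is hidden by the privacy noise, so we need a much larger one.

We take our gaps from the distributed PCP framework [2, 21, 10], in the multiparty form of Karthik, Laekhanukit and Manurangsi [15]. Lemma 1 is an adaptation of their reductions. Karthik and Manurangsi [16] used two cosets of a Reed–Solomon code to remove colors from maximum inner product, and Bukh et al. [9] extended this approach to $k$ sets. Lemma 3 builds on the idea of [16], using subspace polynomials as in [5]. Its additional task is to control codegrees on *both* sides of the incidence graph, with essentially as few edges as possible. Our use of group privacy follows standard packing arguments [14].

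## 3 Preliminaries

A graph $G$ has $n$ vertices and $m$ edges. For a fixed pattern $H$, let $f(G)$ be the number of copies of $H$ in $G$, not necessarily induced. The *codegree* of two distinct vertices is their number of common neighbors. A graph is *$d$-degenerate* if each of its subgraphs has a vertex of degree at most $d$. We write $G+F$ for $G$ with the vertex pairs in $F$ added as edges. The notation $\tilde O$ hides polylogarithmic factors, and $\log$ has base 2.

**Differential privacy on graphs.** The distance $d(G,G')$ between graphs on the same vertices is the number of pairs on which they differ. A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(G')\in T]\le e^\epsilon\Pr[M(G)\in T]+\delta$ for all events $T$ whenever $d(G,G')=1$. For $d(G,G')\le j$, iterating gives *group privacy*:

$$\Pr[M(G)\in T]\ge e^{-j\epsilon}\Pr[M(G')\in T]-j\delta.\tag{1}$$

The local sensitivity $LS(G)$ is the maximum, over pairs $e$, of the number of copies of $H$ in $G+e$ that contain $e$. The smooth sensitivity is

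$$S^*(G)=\max_{G'}e^{-\beta d(G,G')}LS(G').$$

Throughout, $\epsilon>0$ is constant, $\delta\le1/n$, and $n^{-o(1)}\le\beta\le1$. This includes the usual choice $\delta=n^{-2}$, $\beta=\Theta(\epsilon/\log(1/\delta))$.

**Definition 1.** *An $(\epsilon,\delta)$-DP mechanism $M$ is* accurate *if it satisfies (A) for all graphs, or (B) for all graphs:*

*(A) $\mathbb E|M(G)-f(G)|\le o(\log n)\cdot S^*(G)$.*

*(B) $\mathbb E|M(G)-f(G)|\le n^{o(1)}\cdot S^*(G)$ and $\Pr[M(G)\ge f(G)]\ge1/2$.*

*The mechanism may receive $f(G)$ as an additional input at no cost.*

Adding Laplace noise scaled to the exact or approximate smooth sensitivity [19, 18] to $f(G)$ satisfies (A). For $\delta=n^{-\Theta(1)}$, the higher-order local sensitivity mechanism of [18] satisfies (B). Running times of mechanisms may be taken in expectation.

**Definition 2** ([18]). *A graph is $(C,\Lambda)$-transitive, for $0<C\le1\le\Lambda$, if for every edge $uw$ with $\deg(w)>\Lambda$, the codegree of $u$ and $w$ is at least $C(\deg(w)-1)$.*

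**Hardness assumptions.** In $k$-OV we are given $k$ lists of at most $N$ binary vectors. A solution is a choice of one vector from each list such that no coordinate equals 1 in all of them. Let $\kappa_k$ be the infimum of all $\tau$ such that, for every constant $c$, the problem in dimension $c\log N$ has a randomized $O(N^\tau)$-time algorithm. The *$k$-OV conjecture* says that $\kappa_k=k$, and the *OV conjecture* is the case $k=2$. Let $\chi_r$ be the infimum exponent of randomized $r$-clique detection, in terms of the number of vertices.

Bringmann and Gorbachev [8] list several hypotheses refuted in 2026, including 3SUM, ETH and SETH. We assume none of them. The OV conjectures were traditionally motivated by SETH, but they are not on that list and, to our knowledge, remain open. We state Theorems 1 and 3 as unconditional inequalities involving $\kappa_k$ and $\chi_r$, so they hold whatever these exponents turn out to be.

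## 4 Lower bounds for accurate mechanisms and private triangle counting

The reductions for mechanisms all start from one promise problem.

**Definition 3.** *Let $0<\rho\le\eta\le1$. An instance of $\mathrm{Gap}_k(\eta,\rho)$ consists of lists $L_1,\dots,L_k$, each of at most $N$ subsets of $[D]$, where $D\le N^\eta$. The* value *of a tuple in $L_1\times\dots\times L_k$ is the size of its intersection. A tuple is* light *if its value is at most $\log^2N$. In a NO instance, all tuples are light. In a YES instance, one* planted *tuple has value at least $N^\rho$ and all others are light.*

**Lemma 1** (proof in Appendix A). *Fix $k\ge2$, $\eta\in(0,1]$ and $\tau\ge1$. Suppose that $\mathrm{Gap}_k(\eta,\rho)$ has a randomized $O(N^\tau)$-time algorithm for every $\rho\in(0,\eta]$. Then $\kappa_k\le\tau+2\eta$. If $k=\binom r2$, then also $\chi_r\le2(\tau+\eta)$.*

We will map instances to graphs whose count is known in advance. The answer is encoded in how fast the count grows when edges are added. Fix $H$, $\rho$ and a positive integer constant $b$. Call a copy of $H$ on $V(G)$ *new* if it is not contained in $G$.

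**Definition 4.** *Let $N\le n\le N^3$, and suppose each edge of $G$ lies in at most one copy of $H$ in $G$. We say that $G$ is* quiet outside *a family $\mathcal P$ if, for every set $F$ of $t\ge1$ pairs, $G+F$ has at most $(t\log N)^b$ new copies not in $\mathcal P$. It is* quiet *if this holds for $\mathcal P=\emptyset$.*

*It is $J$-loaded if it is quiet outside $\mathcal P_1\cup\dots\cup\mathcal P_J$, where for some $v\ge N^\rho/2$:*

1. *each $\mathcal P_i$ consists of $v$ new copies, all having the same set $F_i$ of edges outside $G$, with $|F_i|\le b$;*
2. *copies in different families are edge-disjoint.*

Activating one family raises the count only by about the smooth sensitivity, which a mechanism is allowed to miss. Activating all $J$ families raises the count $J$ times as much, with essentially the same smooth sensitivity. An accurate mechanism must react to this change. Privacy then forces it to react occasionally before any edge has been added.

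**Lemma 2.** *Let $M$ be accurate and let $J=\lceil\rho\ln N/(4b\epsilon)\rceil$. Given $G$ and $f(G)$, one can distinguish quiet graphs from $J$-loaded graphs using $\lceil N^{\rho/2}\rceil$ runs of $M$ on $G$, with error probability $N^{-\omega(1)}$.*

*Proof.* Let $p=\Pr[M(G)\ge f(G)+N^\rho/4]$, and assume $N$ is large.

Suppose $G$ is quiet. If $d(G,G'')=t$ and $e$ is any pair, then $G''+e$ is a subgraph of some $G+F$ with $|F|\le t+1$. Hence $LS(G'')\le1+((t+1)\log N)^b$, and

$$S^*(G)=O\big((\beta^{-1}\log N)^b\big)=N^{o(1)}.$$

Under either (A) or (B), Markov's inequality gives $p\le N^{-\rho+o(1)}\le N^{-\rho/2}$.

Suppose $G$ is $J$-loaded, and let $G'=G+F_1+\dots+F_J$. Then $f(G')\ge f(G)+Jv$. A pair lies in copies from at most one family $\mathcal P_i$. So every graph at distance $t$ from $G'$ has local sensitivity at most $1+v+((bJ+t+1)\log N)^b$. Therefore

$$S^*(G')\le v+N^{o(1)}\le2v.$$

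Under (A), the expected error on $G'$ is $o(\log N)\cdot v\le Jv/4$. With probability at least $1/2$, we then have

$$M(G')\ge f(G')-Jv/2\ge f(G)+N^\rho/4.$$

Under (B), the same conclusion is immediate. Since $d(G,G')\le bJ$, inequality (1) gives

$$p\ge\tfrac12e^{-bJ\epsilon}-bJ\delta\ge\tfrac12e^{-b\epsilon}N^{-\rho/4}-O(N^{-1}\log N)\ge N^{-\rho/3}.$$

Count the runs whose output is at least $f(G)+N^\rho/4$. The expectation is at most 2 in the quiet case and at least $N^{\rho/6}$ in the loaded case. By Chernoff bounds, the threshold $N^{\rho/6}/2$ separates them. □

A loaded graph has $S^*(G)\ge e^{-\beta b}LS(G+F_1)\ge e^{-b}v$. Thus an $n^{o(1)}$-approximation to $S^*$ also separates the two cases, and Theorems 1 and 3 apply to that task as well.

### 4.1 Application: the complexity of private triangle counting

**Theorem 1.** *Let $0<\xi\le1/3$ and $\tau\ge1$. Suppose an accurate mechanism for triangles runs in time $O(n+m^\tau)$ on one of the following classes:*

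*(i) bipartite graphs of maximum degree at most $m^\xi$, all of which are $(1,m^\xi)$-transitive;*

*(ii) $(m^{-\xi},1)$-transitive graphs.*

*Then $\tau\ge(1+\xi)\kappa_2/2$. Under the OV conjecture, $\tau\ge1+\xi$.*

The incidence graph of a $\mathrm{Gap}_2$ instance does not prove this. Two sets from the same list can have a large intersection, and two elements can lie together in very many sets. Either effect hides the planted pair. We remove both by drawing the sets of one list as lines in a finite plane, and the sets of the other as curves of degree $q$.

Call a pair of vertices *heavy* if its codegree exceeds $6\log^2N$.

**Lemma 3.** *Let $q$ be the power of two in $[N^\eta,2N^\eta)$, and let $Q$ be a power of $q$ with $q\le Q\le\sqrt N$. From an instance of $\mathrm{Gap}_2(\eta,\rho)$, one can sample in time $\tilde O(N^2/Q)$ a bipartite graph $G_0$ with $O(N^2/Q)$ vertices and edges and maximum degree at most $2Q$, such that:*

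- *for a NO instance, with probability $1-N^{-\omega(1)}$ there is no heavy pair;*
- *for a YES instance, with probability at least $1/(2q^2)$ there is exactly one heavy pair, and its codegree is at least $N^\rho/2$.*

*Proof.* Split each list into at most $\lceil N/Q^2\rceil$ groups of at most $Q^2$ sets. The graph $G_0$ is a disjoint union of pieces, one for each choice of a group $\mathcal A$ from $L_1$ and a group $\mathcal B$ from $L_2$.

To build a piece, let $\mathbb F=\mathbb F_Q$ and choose a uniformly random function $\pi:\mathbb F\to[q]$. Give the sets in $\mathcal A$ distinct, uniformly random labels $(g,h)\in\mathbb F^2$. Independently, do the same for $\mathcal B$. Define

$$P_A(z)=g_Az+h_A\quad(A\in\mathcal A),\qquad P_B(z)=z^q+g_Bz+h_B\quad(B\in\mathcal B).$$

One side of the piece is $\mathcal A\sqcup\mathcal B$, and the other is $\mathbb F^2$. A set $A$ from either group is joined to the point $(z,P_A(z))$ for every $z$ with $\pi(z)\in A$.

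A set has degree at most $Q$, and a point lies on at most $Q$ curves from each group. There are $O(N^2/Q^4)$ pieces, each of size $O(Q^3)$. This gives the bounds on degree, size and time.

Two distinct points lie on at most one common curve from each group, so their codegree is at most 2. The polynomials of two sets in the same group differ by a nonzero polynomial of degree at most 1, so these sets have codegree at most 1. Thus only pairs $A\in\mathcal A$, $B\in\mathcal B$ can be heavy.

The common neighbors of $A$ and $B$ correspond to the roots $z\in\mathbb F$ of $P_B-P_A$ with $\pi(z)\in A\cap B$. Conditioned on the labels, their number has distribution

$$\mathrm{Bin}\big(s,\ |A\cap B|/q\big),$$

where $s\le q$ is the number of roots. For a light pair the mean is at most $\log^2N$, so the pair is heavy with probability at most $2^{-6\log^2N}$. A union bound handles all light pairs.

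For the planted pair, $P_B-P_A$ is uniform among the $Q^2$ polynomials $z^q+gz+h$. For $u,w\in\mathbb F$ with $w\ne0$, the polynomial

$$(z-u)^q-w^{q-1}(z-u)$$

has this form, and its root set is the affine line $u+\mathbb F_qw$. The number of such lines in $\mathbb F$ is

$$\frac{Q(Q-1)}{q(q-1)}\ge\frac{Q^2}{q^2}.$$

Hence $s=q$ with probability at least $1/q^2$. In that case the codegree has mean at least $N^\rho$, and it is at least $N^\rho/2$ except with probability $e^{-N^\rho/8}$. □

*Proof of Theorem 1.* Fix $0<\rho\le\eta\le\xi$, set $b=3$, and take $J$ from Lemma 2. Let $Q$ be the largest power of $q$ not exceeding $N^{2\xi/(1+\xi)}$. For large $N$ we have $q\le Q\le\sqrt N$, and $G_0$ has size $O(N^{2/(1+\xi)+\eta})$.

For (i), let $G$ be the disjoint union of $J$ identical copies of $G_0$ and a matching with $\lceil N^{2/(1+\xi)+2\eta}\rceil$ edges. Then

$$n,m=\Theta\big(N^{2/(1+\xi)+2\eta}\big),\qquad m^\xi\ge4Q.$$

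So $G$ belongs to class (i), $N\le n\le N^3$, and $f(G)=0$.

Suppose $t$ pairs are added to $G$. At most $t^2$ triangles use two or more of them. A pair that is not heavy is the only added edge of at most $6\log^2N$ triangles. Hence $G$ is quiet if $G_0$ has no heavy pair.

If the second outcome of Lemma 3 occurs, then $G$ is $J$-loaded. Here $F_i$ consists of the heavy pair in the $i$th copy, which is a non-edge because $G$ is bipartite. The family $\mathcal P_i$ consists of the triangles that this pair forms with its common neighbors.

Sample $10q^2$ such graphs independently, and apply the test of Lemma 2 to each. Answer YES if any test reports a loaded graph. This solves $\mathrm{Gap}_2(\eta,\rho)$ with bounded error in time

$$O(N^{3\eta}m^\tau)=O\big(N^{2\tau/(1+\xi)+(2\tau+3)\eta}\big).$$

Lemma 1, with $\eta\to0$, gives $\kappa_2\le2\tau/(1+\xi)$.

For (ii), modify $G$ by adding, for each edge, a new vertex adjacent to its two ends. Every edge now lies in exactly one triangle, so the count is known. The maximum degree is at most $4Q\le m^\xi$, so the graph is $(m^{-\xi},1)$-transitive. Old non-adjacent pairs keep their codegrees, and all other pairs have codegree at most 2. The size grows by a constant factor, and the same argument applies. □

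The matching upper bound combines vertex sampling with the 4-cycle enumeration of Chiba and Nishizeki [11].

**Theorem 2** (proof in Appendix B). *Fix $\epsilon\in(0,1]$ and $\delta=n^{-c}$ with $c\ge1$. For a suitable $\beta=\Theta(\epsilon/\log(1/\delta))$, there is an $(\epsilon,\delta)$-DP mechanism that, given $G$ and its triangle count, has expected error $O(S^*(G)/\epsilon)$. Its expected time is $\tilde O(n+m^{4/3})$ on every graph, and $\tilde O(n+m\max\{1/C,\Lambda\})$ on $(C,\Lambda)$-transitive graphs.*

Decreasing $C$ or increasing $\Lambda$ enlarges the class of graphs, so the two theorems combine as follows.

**Corollary 1.** *Assume the OV conjecture, and take $\epsilon,\delta,\beta$ as in Theorem 2. Let $\max\{1/C,\Lambda\}=m^\xi$ for a constant $\xi>0$. With the count given, the optimal exponent of $m$ for accurate private triangle counting on $(C,\Lambda)$-transitive graphs is $1+\min\{\xi,1/3\}$. On all graphs it is $4/3$.*

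## 5 Bounded degeneracy and higher-order local sensitivity

We now compare private and non-private counting when neither is given the count.

For $k\ge4$, define $H_k$ as follows. Start with a clique $\mathcal K$ on the $2k$ vertices $u_1,u_1',\dots,u_k,u_k'$. Add vertices $w,s_1,\dots,s_k$, and join each $s_i$ to $w$, $u_i$ and $u_i'$.

**Lemma 4.** *On graphs of bounded degeneracy, the copies of $C_5$ and of $H_k$ can be counted exactly in time $\tilde O(n)$.*

*Proof.* The number of copies of $H$ is a fixed linear combination of homomorphism counts from the loopless quotients of $H$ [12]. Homomorphisms from a fixed graph with no induced cycle of length at least 6 can be counted in time $\tilde O(n)$ on graphs of bounded degeneracy [6]. This settles $C_5$.

In a loopless quotient of $H_k$, the image of $\mathcal K$ is a clique. The vertices outside the images of $\mathcal K$ and $w$ form an independent set. An induced cycle of length at least 4 meets the clique in at most two vertices, which are consecutive if there are two. Deleting these and the image of $w$ from the cycle leaves at most two paths. Each path lies in the independent set, so it is a single vertex. The cycle therefore has length at most 5. □

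**Theorem 3.** *Let $\tau\ge1$.*

*(a) If an accurate mechanism for $C_5$ runs in time $O(n^\tau)$ on 2-degenerate graphs, then $\tau\ge2\kappa_2/3$. Under the OV conjecture, $\tau\ge4/3$.*

*(b) If an accurate mechanism for $H_k$, $k\ge4$, runs in time $O(n^\tau)$ on 3-degenerate graphs, then $\tau\ge\kappa_k$. Under the $k$-OV conjecture, $\tau\ge k$. Moreover, if $k=\binom r2$, then $\tau\ge\chi_r/2$.*

*Proof of (a).* Take the graph from the proof of Theorem 1(i) with $\xi=1/3$, and subdivide every edge once. The resulting graph $G$ is 2-degenerate and has girth at least 8, so $f(G)=0$.

Suppose $t$ pairs are added. A 5-cycle using at least two of them consists of added pairs joined by paths of $G$ of length at most 3. Each such path is determined by its ends, so there are $O(t^5)$ such cycles.

A 5-cycle using exactly one added pair corresponds to a 4-edge path of $G$ between its ends. For two original vertices, the number of these paths is their codegree before subdivision. For two subdivision vertices it is at most 4, and for a mixed pair it is 0.

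With $b=6$, the two outcomes of Lemma 3 therefore make $G$ quiet and $J$-loaded, respectively. The calculation in the proof of Theorem 1 gives $\kappa_2\le3\tau/2$. □

*Proof of (b).* Given an instance of $\mathrm{Gap}_k(\eta,\rho)$, build $G_0$ as follows. Its *main* vertices are the sets in the lists, the elements of $[D]$, and $k$ *hubs* $h_1,\dots,h_k$. For each $A\in L_j$ and $c\in A$, add a *link* vertex adjacent to $A$, $c$ and $h_j$.

Set $b=2k^2$ and take $J$ from Lemma 2. Let $G$ consist of $J$ disjoint copies of $G_0$ and $N$ isolated vertices. It is bipartite and 3-degenerate, with $f(G)=0$ and $n=O(N^{1+\eta}\log N)$. Any three distinct vertices have at most three common neighbors in $G$: links have degree 3, and a link is determined by its neighbors.

For a YES instance, let $F_i$ be the set of all pairs among the $k$ hubs and the $k$ planted sets in the $i$th copy. Each element $c$ of the planted intersection gives a copy of $H_k$ in $G+F_i$. It consists of this clique, the vertex $c$, and the links from $c$ to the planted sets. Let $\mathcal P_i$ be the family of these copies. Conditions 1 and 2 of Definition 4 hold. For a NO instance, take no families.

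It remains to prove quietness outside these families. Add a set $F$ of $t$ pairs, and let $Z$ be the set of their endpoints. Every edge of $G+F$ with an endpoint outside $Z$ belongs to $G$. We count the embeddings $\phi$ of $H_k$ in $G+F$ in three steps.

*The clique.* If two vertices of $\phi(\mathcal K)$ were outside $Z$, they would form a triangle in $G$ with any third vertex of $\phi(\mathcal K)$. So at most one is outside $Z$, and it is a common neighbor in $G$ of all the others. There are thus $O(t^{2k})$ choices for $\phi$ on $\mathcal K$.

*The vertex $w$.* Call a vertex *exceptional* if it is in $Z$, is a hub, or is adjacent in $G$ to a link in $Z$. There are $O(t+\log N)$ exceptional vertices.

Suppose $\phi(w)$ is not exceptional. It has degree at least $k\ge4$ in $G$, so it is a set or an element. Each $\phi(s_i)$ is then a link outside $Z$, whose three neighbors are exactly $\phi(w)$, $\phi(u_i)$ and $\phi(u_i')$.

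If $\phi(w)$ were a set, all these links would have the same hub. That hub would belong to each of the disjoint pairs $\{\phi(u_i),\phi(u_i')\}$, which is impossible. So $\phi(w)$ is an element, and each pair consists of a set and the hub of its list.

These $k$ hubs are distinct and lie in one copy of $G_0$. Hence the sets form a tuple in $L_1\times\dots\times L_k$, determined by $\phi(\mathcal K)$, whose intersection contains $\phi(w)$. If the tuple is planted, the image of $\phi$ belongs to some $\mathcal P_i$. Otherwise there are at most $\log^2N$ choices for $\phi(w)$.

*The vertices $s_i$.* Each $\phi(s_i)$ is either in $Z$ or a common neighbor in $G$ of three vertices already chosen. This gives $O(t^k)$ choices in total.

The number of copies outside the families is therefore $O(t^{3k}(t+\log^2N))$, which is at most $(t\log N)^b$ for large $N$. So NO instances give quiet graphs, and YES instances give $J$-loaded graphs. By Lemma 2, $\mathrm{Gap}_k(\eta,\rho)$ can be solved in time $O(N^{\tau+(\tau+1)\eta})$. Apply Lemma 1 and let $\eta\to0$. □

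**Path counting without bounded treewidth.** The local sensitivity of order $j$, written $f^{(j)}(G)$, is the maximum over sets $F$ of $j$ pairs of the number of copies of $H$ in $G+F$ that contain all of $F$. For paths, Theorem 8 of [18] approximates it within $1+1/\mathrm{polylog}(n)$. The running time is fixed-parameter in the path length, the degeneracy and the treewidth. Degeneracy alone does not suffice unless FPT = W[1].

**Theorem 4** (proof in Appendix C). *Fix $c>0$. Given a 2-degenerate graph $G$ and integers $j\le\ell$, approximating $f^{(j)}(G)$ for the $\ell$-edge path within a factor $1+1/\log^cn$ is W[1]-hard, parameterized by $\ell$.*

## 6 Conclusions and future work

Under the OV conjecture, releasing a known triangle count with smooth-sensitivity accuracy has time exponent exactly $4/3$. Transitivity lowers the exponent by precisely the amount in Corollary 1. On graphs of bounded degeneracy, no fixed polynomial bounds the cost of privacy over all patterns, provided that $\kappa_k$ or $\chi_r$ is unbounded.

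Our lower bounds do not cover mechanisms that both tend to undercount and have expected error $\Omega(\log n)\cdot S^*$. They also do not cover error guarantees that hold only with constant probability. Whether either relaxation allows a faster triangle mechanism is left open.

## References

[1] A. Abboud, K. Bringmann, S. Khoury, and O. Zamir. Hardness of approximation in P via short cycle removal: cycle detection, distance oracles, and beyond. In *STOC*, 2022.

[2] A. Abboud, A. Rubinstein, and R. Williams. Distributed PCP theorems for hardness of approximation in P. In *FOCS*, 2017.

[3] N. Alon, R. Yuster, and U. Zwick. Finding and counting given length cycles. *Algorithmica*, 1997.

[4] G. Ballard, T. G. Kolda, A. Pinar, and C. Seshadhri. Diamond sampling for approximate maximum all-pairs dot-product (MAD) search. In *ICDM*, 2015.

[5] E. Ben-Sasson, S. Kopparty, and J. Radhakrishnan. Subspace polynomials and limits to list decoding of Reed–Solomon codes. *IEEE Transactions on Information Theory*, 2010.

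[6] S. K. Bera, N. Pashanasangi, and C. Seshadhri. Near-linear time homomorphism counting in bounded degeneracy graphs: the barrier of long induced cycles. In *SODA*, 2021.

[7] J. Blocki, H. Fichtenberger, E. Grigorescu, and T. Mukherjee. Differential privacy and sublinear time are incompatible sometimes. arXiv:2407.07262.

[8] K. Bringmann and E. Gorbachev. Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091.

[9] B. Bukh, Karthik C. S., and B. Narayanan. Applications of random algebraic constructions to hardness of approximation. In *FOCS*, 2021.

[10] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. In *CCC*, 2018.

[11] N. Chiba and T. Nishizeki. Arboricity and subgraph listing algorithms. *SIAM Journal on Computing*, 1985.

[12] R. Curticapean, H. Dell, and D. Marx. Homomorphisms are a good basis for counting small subgraphs. In *STOC*, 2017.

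[13] R. G. Downey and M. R. Fellows. *Fundamentals of Parameterized Complexity*. Springer, 2013.

[14] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[15] Karthik C. S., B. Laekhanukit, and P. Manurangsi. On the parameterized complexity of approximating dominating set. *Journal of the ACM*, 2019. arXiv:1711.11029.

[16] Karthik C. S. and P. Manurangsi. On closest pair in Euclidean metric: monochromatic is as hard as bichromatic. *Combinatorica*, 2020.

[17] V. Karwa, S. Raskhodnikova, A. Smith, and G. Yaroslavtsev. Private analysis of graph structure. *ACM Transactions on Database Systems*, 2014.

[18] D. Nguyen, M. Halappanavar, V. Srinivasan, and A. Vullikanti. Faster approximate subgraph counts with privacy. In *NeurIPS*, 2023.

[19] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.

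[20] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.

[21] A. Rubinstein. Hardness of approximate nearest neighbor search. In *STOC*, 2018.

[22] J. Zhang, G. Cormode, C. M. Procopiuc, D. Srivastava, and X. Xiao. Private release of graph statistics using ladder functions. In *SIGMOD*, 2015.

## A Missing proofs of Section 4

We use the following protocol.

**Fact 1** ([15, Theorem 6.1]). *For all positive integers $k,\alpha$, there is a constant $\lambda$ and a protocol of the following form. Each of $k$ players holds a vector in $\{0,1\}^d$, and a referee holds at most $d/\alpha$ bits of advice. After $O(\log d)$ public coin tosses, each player sends $\lambda$ bits to the referee, who accepts or rejects. If the vectors form a $k$-OV solution, some advice makes the referee always accept. Otherwise, every advice gives acceptance probability at most $1/2$. All parties run in time $\mathrm{poly}(d)$.*

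*Proof of Lemma 1.* We view both source problems as choosing one entry from each of $k$ lists of size at most $N$.

**Isolating a solution.** As in [20], subsample each list at rate $2^{-i}$, with $i$ chosen uniformly from $\{0,\dots,\lceil\log N\rceil+1\}$ independently for each list. Process the lists in order. Among the entries of the current list that occur in a surviving solution, exactly one is kept with probability $\Omega(1/\log N)$. So if a solution exists, exactly one survives with probability $\Omega(\log^{-k}N)$.

We repeat the subsampling polylogarithmically often, and apply the reductions below each time. We amplify the Gap algorithm and stop it at its time bound. We answer yes if it reports YES on any instance. It therefore suffices to treat inputs with zero or one solution.

**Orthogonal vectors.** For dimension $c\log N$, apply Fact 1 with $\alpha=\lceil c/\eta\rceil$. There are $O(N^\eta)$ advice strings, and we create one instance for each. Put $\rho=\eta/(2+2k\lambda)$ and $u=\lceil\rho\log N\rceil$. Sample coins for $2^u$ independent batches, each consisting of $u$ independent runs of the protocol.

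The elements are the pairs $(i,\mu)$, where $i$ is a batch and $\mu\in\{0,1\}^{k\lambda u}$ is a possible transcript for it. Their number is $2^{(1+k\lambda)u}\le N^\eta$ for large $N$. A vector in list $j$ is mapped to the set of all $(i,\mu)$ such that:

- the referee accepts $\mu$ in all $u$ runs of batch $i$;
- the messages of player $j$ in $\mu$ are those produced by this vector.

The value of a tuple is the number of batches in which all runs accept it. A solution has value $2^u\ge N^\rho$ under the right advice. For a non-solution, each batch accepts with probability at most $2^{-u}$, so the value is at least $s$ with probability at most $1/s!$. By a union bound, all non-solutions are light under all advice strings, with probability $1-N^{-\omega(1)}$.

Thus an input without solutions gives only NO instances, and an input with a unique solution gives at least one YES instance. The total time is $\tilde O(N^\eta(N^{1+\eta}+N^\tau))$, so $\kappa_k\le\tau+2\eta$.

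**Cliques.** Given a graph on $n_0$ vertices, put $N=n_0^2$. For each $1\le i<j\le r$, form a list of all ordered edges. Choosing $(u,w)$ from this list assigns $u$ to index $i$ and $w$ to index $j$. A solution is a tuple whose assignments are consistent, and one exists exactly when the graph has an $r$-clique.

Let $\rho=\eta/(2r+2)$ and choose a prime $p\in[N^\rho,2N^\rho]$. Give the vertices distinct polynomials $P_u$ over $\mathbb F_p$ of degree less than $\lceil1/\rho\rceil$. Map the entry $(u,w)$ of list $(i,j)$ to

$$\{(z,y_1,\dots,y_r)\in\mathbb F_p^{r+1}: y_i=P_u(z),\ y_j=P_w(z)\}.$$

The universe has size at most $N^\eta$ for large $N$. A consistent tuple has value $p$. An inconsistent tuple forces two distinct polynomials to agree at $z$, and $z$ determines all the $y_i$, so its value is less than $\lceil1/\rho\rceil$. The total time is $\tilde O(N^{1+\eta}+N^\tau)$, so $\chi_r\le2(\tau+\eta)$. □

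## B Missing proofs of Section 4.1

Let $a$ be the maximum codegree of $G$, and let $W=\sum_{uw\in E}\min\{\deg u,\deg w\}$. The case $a=0$ means that all degrees are at most 1, which can be checked directly. We assume $a\ge1$ when estimating it.

**Lemma 5.** *Let $0<\gamma,\delta'\le1/2$, and let $T$ be a sufficiently large constant multiple of $\gamma^{-2}\log(n/\delta')$. In expected time $\tilde O(n+m+T^2W/a)$, one can compute $\hat a$ such that $|\hat a-a|\le\gamma a$ with probability at least $1-\delta'$.*

*Proof.* Start with $p=2^{-\lceil\log n\rceil}$ and double $p$ after each round. In a round, put each vertex into a set $X$ independently with probability $p$. Let $Y$ be the largest number of common neighbors in $X$ of any pair, or 1 if that number is 0. If $Y\ge T$ or $p=1$, return $Y/p$.

*Correctness.* Apply Chernoff bounds to all pairs and all values of $p$. Except with probability $\delta'n^{-10}$, every sampled codegree is within $\frac\gamma2\max\{pa,T\}$ of its mean. On this event, the algorithm stops whenever $pa\ge2T$, so every executed round has $pa\le4T$. Also, $Y\ge T$ implies $pa\ge T/2$, and then $|Y-pa|\le\gamma pa$. If $p=1$, the answer is exact.

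*Running time.* To find $Y$, it suffices to list all 4-cycles having two opposite vertices in $X$. Indeed, if a pair has at least two common neighbors in $X$, each of them occurs with that pair in such a cycle. Sorting then gives the counts.

Order the vertices by increasing degree. Call a path $z,w,z'$ *descending* if $w$ precedes $z$. There are at most $W$ descending paths. Group them into buckets by $(z,z')$. Each bucket has size at most $a$, so at most $aW$ pairs of paths share a bucket. Every 4-cycle arises from such a pair, by taking $z$ to be its last vertex in the order.

List the descending paths with $z\in X$ or $w\in X$, by scanning the neighbors of $w$ for each such edge $zw$. This takes expected time $O(n+m+pW)$. Within each bucket, list all pairs of paths if $z,z'\in X$, and otherwise list the pairs whose two middle vertices are in $X$. This finds all required cycles. The expected number of listed pairs is at most $2p^2aW$.

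A round with $pa\le4T$ thus takes expected time $\tilde O(n+m+T^2W/a)$. Other rounds take $\tilde O(n^4)$ time and occur with probability at most $n^{-10}$. □

*Proof of Theorem 2.* Let $B(G)=a+1/\beta$. Then $B(G)\ge LS(G)=a$. One edge changes $a$ by at most 1, so $B$ changes by a factor of at most $e^\beta$ between neighbors. For large $n$, adding $2\lceil1/\beta\rceil$ edges suffices to create a pair of codegree at least $1/\beta$. Hence $S^*(G)\ge\max\{a,e^{-4}/\beta\}$, and $B(G)=O(S^*(G))$.

Apply Lemma 5 with $\gamma=\beta/3$ and $\delta'=\delta/8$. Release

$$f(G)+\mathrm{Lap}(2\tilde B/\epsilon),\qquad\text{where }\tilde B=\min\{n,\hat a/(1-\gamma)\}+1/\beta.$$

With probability at least $1-\delta'$ we have $B\le\tilde B\le e^\beta B$. Since always $\tilde B\le n+1/\beta$, the expected error is $O(S^*(G)/\epsilon)$.

For privacy, we argue as in [18]. The admissibility of Laplace noise [19] gives an absolute constant $c_1>0$ with the following property. If $|y-y'|\le\min\{B_1,B_2\}$ and $|\ln(B_1/B_2)|\le c_1\epsilon/\ln(1/\delta)$, then $y+\mathrm{Lap}(2B_1/\epsilon)$ and $y'+\mathrm{Lap}(2B_2/\epsilon)$ satisfy the $(\epsilon,\delta/2)$ privacy inequalities.

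Choose $2\beta=c_1\epsilon/\ln(1/\delta)$. Any two successful values of $\tilde B$ on neighboring graphs meet these conditions. Failures add at most $(1+e^\epsilon)\delta'\le\delta/2$, so the mechanism is $(\epsilon,\delta)$-DP.

Since $T$ is polylogarithmic, it remains to bound $W/a$. Let $d$ be the degeneracy of $G$. Orient the edges with out-degree at most $d$, and charge each edge to its tail. This gives $W\le2dm$.

Some subgraph, say on $n'$ vertices, has minimum degree at least $d$. Thus $n'\le2m/d$, and counting its 2-edge paths gives $n'd(d-1)\le an'^2$. It follows that $d=O((am)^{1/3})$, so $W/a=O(m^{4/3})$.

Finally, suppose $G$ is $(C,\Lambda)$-transitive. Either $d_{\max}\le\Lambda$, or $a\ge C(d_{\max}-1)\ge Cd_{\max}/2$. Since $W\le md_{\max}$, we get $W/a\le m\max\{\Lambda,2/C\}$. □

## C Details from Section 5

*Proof of Theorem 4.* We reduce from $k$-Clique, which is W[1]-hard [13], and assume $k\ge3$. Replace each vertex of the input graph by two non-adjacent twins. The resulting graph $\Gamma$ has a $k$-clique exactly when the input does. Add isolated vertices until $X=|V(\Gamma)|$ exceeds a sufficiently large computable function of $k$. Put $U=X^7$ and $Y=X^{30}$. Implicit constants below may depend on $k$.

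Build $G$ as follows:

1. Subdivide every edge of $\Gamma$ once.
2. For each $p\in V(\Gamma)$, add a *tip* $p^*$ and $U$ *middle* vertices, each adjacent to $p$ and $p^*$.
3. Add two disjoint stars with $Y$ leaves each.

The graph is 2-degenerate and has size polynomial in $X$. Set $j=k+1$ and $\ell=7k+3$. We count directed paths, which doubles all counts.

Fix a set $F$ of $k+1$ pairs. A *layout* specifies the position and direction of each pair along the path. There are $O(1)$ layouts. Removing the pairs leaves $k$ inner segments, each with two prescribed ends, and two outer segments, each with one prescribed end. The segments are paths in $G$. Their prescribed lengths, which may be zero, sum to $6k+2$.

Call an inner segment *ideal* if it has length 6 and joins the tips of two adjacent vertices of $\Gamma$. It then has exactly $U^2$ realizations. Call an outer segment *ideal* if it has length 1 and its prescribed end is a star center. It then has exactly $Y$ realizations.

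We next bound the other segments. Outside the stars, each vertex has at most $U$ middle neighbors and at most $X$ other neighbors. If a middle vertex of $p$ is interior to a path of $G$, then on the side of $p^*$ the path ends at $p^*$ or at the next vertex. So a path has at most two interior middle vertices, one for each end, and at most four middle vertices in all.

*A non-ideal inner segment of length $s$ has $O(U^2X^{s-7})$ realizations.* In a star it has at most one. Elsewhere, the realizations with at most one interior middle vertex number $O(UX^s)=O(U^2X^{s-7})$. If there are two, the prescribed ends determine the distinct vertices $p,p'$ of $\Gamma$ to which they belong. Between $p$ and $p'$, the segment follows a subdivided path of $\Gamma$ with $i\ge1$ edges, where $2i+4\le s$. There are $O(U^2X^{i-1})$ choices. The case $s=6$ is ideal, and for $s\ge7$ we have $i-1\le s-7$.

*A non-ideal outer segment of length $s$ has $O(YX^{s-2})$ realizations.* Outside the stars there are $O(U^4X^s)=O(YX^{s-2})$. In a star there is at most one for $s\le1$, at most $Y$ for $s=2$, and none for $s\ge3$.

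Let $\Pi=U^{2k}Y^2$. Multiply the bounds above, using that the lengths sum to $6k+2$. A layout whose segments are all ideal contributes at most $\Pi$ paths. Every other layout contributes $O(\Pi/X)$.

If an all-ideal layout contributes a path, then the pairs of $F$ are disjoint. Two of them join a center to a tip, and they must come first and last. The other $k-1$ join two tips. Hence at most $R=2^k(k-1)!$ all-ideal layouts contribute.

Suppose all $R$ of these arrangements are all-ideal. Choose one tip from each tip–tip pair, and the tip of one center–tip pair. Any two chosen tips are the ends of an inner segment in some arrangement, so they come from a $k$-clique of $\Gamma$. Consequently, if $\Gamma$ has no $k$-clique, every $F$ gives at most

$$(R-1)\Pi+O(\Pi/X)\le(R-\tfrac12)\Pi$$

paths.

Conversely, suppose the input has a $k$-clique, with twins $p_i,p_i'$ for $1\le i\le k$. Let $F$ join the two centers to the tips of $p_1$ and $p_1'$, respectively, and join the tips of $p_i$ and $p_i'$ for each $i\ge2$. All $R$ arrangements are all-ideal, and the segments of each are vertex-disjoint. This gives at least $R\Pi$ paths.

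The two cases differ by a factor of at least $1+1/(2R)$. By the choice of $X$, this exceeds $(1+1/\log^cn)^2$, so the approximation decides $k$-Clique. □
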